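\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\sumdot}{\text{\tiny$\bullet$}}
\newcommand{\nid}{N_{i\sumdot}}
\newcommand{\ndj}{N_{\sumdot j}}
\newcommand{\ssa}{\sigma^2_A}
\newcommand{\ssb}{\sigma^2_B}
\newcommand{\obset}{\mathcal{S}}
\newcommand{\Lall}{L_{\text{all}}}
\newcommand{\Lrow}{L_{\text{row}}}

\begin{document}

\title{A Short Proof of Consistency for Composite Likelihood Estimation of Probit Models with Crossed Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The all-row-column method fits a probit model with crossed random effects using only one-dimensional integrals. Its main theorem says that a probit regression ignoring the random effects is consistent for the rescaled coefficients whenever the largest row and column hold a vanishing share of the data. We prove this theorem from one inequality for the score and one second moment. The proof dispenses with one of the original assumptions and gives a rate. We also show that the companion theorem on the variance components is false as stated. We prove its conclusion under one more condition on the observation pattern, that a certain ratio diverges, and show that no fixed lower bound on the ratio would suffice.
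\end{abstract}

\section{Introduction}\label{sect:intro}

In this paper we give a short proof of the main consistency theorem of \cite{bellio:2025}. Their data are $N$ binary responses scattered over a large table, whose rows might be customers and whose columns might be products. Every row and every column has a Gaussian random effect, so the likelihood is an integral of very high dimension. The all-row-column method avoids that integral. It fits an ordinary probit regression to all the data, and then recovers the variance components from one likelihood that treats the rows as independent and another that treats the columns as independent.

Let $M$ be the largest number of observations in any row or column. Theorem 1 of \cite{bellio:2025} states that the first fit is consistent if $M/N\to0$, the predictors are bounded with a nonsingular limiting second moment, and no hyperplane separates the responses. They obtain it by adapting the approach of \cite{lumley:2003} to marginal models with sparse correlation. Their Theorem 2 asserts that, under the same assumptions, the row and column likelihood equations have consistent roots. For this they use the subset argument of \cite{jiang:2013}. We have not seen the supplement containing those proofs, and our account of them follows the main text.

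\cite{hjort:1993} describe the usual route to consistency for a concave criterion, which builds on \cite{andersen:1982}. One proves a law of large numbers at every parameter value, upgrades it to uniform convergence by a convexity lemma, and shows that the limit has a well separated maximum. In the present problem one must also allow for an average log likelihood that has no limit, because only the second moments of the predictors are assumed to converge.

\cite{kuchibhotla:2018} avoids uniform convergence by bounding the estimation error in terms of the score at the true parameter. His bound holds under arbitrary dependence. It rests on a fixed point theorem and a two-sided comparison of Hessians at nearby points.

Our proof needs no limiting criterion, uniform convergence, fixed point theorem or separate existence result. We absorb each response into the sign of its predictor. The curvature of the log likelihood near the truth then has a lower bound that does not involve the responses, and the only probabilistic step is to bound the second moment of one vector. Comparing score with curvature is a classical idea \citep{fahrmeir:1985}, the concavity of the probit log likelihood is well known \citep{pratt:1981}, and counting correlated pairs is the idea behind \cite{lumley:2003}. Our point is that these suffice, in a few lines, for the whole theorem. They also give the rate $(M/N)^{1/2}$ and show that the separation assumption is unnecessary.

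The theorem on variance components needs a correction. We give an observation pattern that meets its assumptions and has at least two observations in every row and column, but for which the row likelihood equation has no consistent root. We then show that a consistent root exists when the number of rows with two or more observations is large compared with $M$. That proof is also short, and it accounts for both the dependence between rows and the error in the first fit.

\section{Consistency of the All-Row-Column Method}\label{sect:ARC}

\subsection{Preliminaries}

Responses are observed on a set $\obset\subset\{1,\dots,R\}\times\{1,\dots,C\}$ of $N$ cells, and
\begin{equation}\label{eq:model}
Y_{ij}=1\{x_{ij}\T\beta+a_i+b_j+\varepsilon_{ij}>0\},
\end{equation}
where $a_i\sim N(0,\ssa)$, $b_j\sim N(0,\ssb)$ and $\varepsilon_{ij}\sim N(0,1)$ are all independent. We condition on $\obset$ and on the predictors $x_{ij}\in\Real^p$, both of which may change with $N$. Sums and products over $ij$ run through $\obset$. Row $i$ has $\nid$ observations, column $j$ has $\ndj$, and $M=\max(\max_i\nid,\max_j\ndj)$. The balance condition $\max(\epsilon_R,\epsilon_C)\to0$ of \cite{bellio:2025} is exactly $M/N\to0$.

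The method works with the parameters
\begin{equation}\label{eq:reparam}
\gamma=\frac{\beta}{(1+\ssa+\ssb)^{1/2}},\qquad
\tau_A^2=\frac{\ssa}{1+\ssb},\qquad
\tau_B^2=\frac{\ssb}{1+\ssa}.
\end{equation}
We abbreviate $\tau_A^2$ to $t$ and write $\gamma_0$ and $t_0$ for the true values. Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. Then $\pr(Y_{ij}=1)=\Phi(x_{ij}\T\gamma_0)$, and $\hat\gamma$ is defined as a maximizer of the `all' likelihood
\begin{equation}\label{eq:lall}
\Lall(\gamma)=\prod_{ij}\Phi(w_{ij}\T\gamma),\qquad w_{ij}=(2Y_{ij}-1)x_{ij}.
\end{equation}

Let $Y_i$ be the vector of responses in row $i$ and $X_i$ the corresponding $\nid\times p$ matrix of predictors. The row likelihood is $\Lrow(t)=\prod_iP_i(Y_i;\hat\gamma,t)$, where
\begin{equation}\label{eq:row}
P_i(y;\gamma,t)=\int_\Real\prod_{j:(i,j)\in\obset}
\Phi\bigl[(2y_j-1)\{(1+t)^{1/2}x_{ij}\T\gamma+t^{1/2}u\}\bigr]\varphi(u)\rd u.
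\end{equation}
This is the probability that a $N(X_i\gamma,\Sigma_t)$ vector has the signs indicated by $y$, where $\Sigma_t=(I+t11\T)/(1+t)$. The latent variables within a row of \eqref{eq:model} have correlation $t_0/(1+t_0)$, so $P_i(\cdot\,;\gamma_0,t_0)$ is the true distribution of $Y_i$. The row likelihood equation is $\partial\log\Lrow(t)/\partial t=0$. The column likelihood for $\tau_B^2$ is defined by transposing the table.

\subsection{Regression coefficients}

The first result contains Theorem 1 of \cite{bellio:2025}.

\begin{theorem}\label{thm:all}
Suppose that \eqref{eq:model} holds, that $M/N\to0$ as $N\to\infty$, and that
\begin{enumerate}
\item $\Vert x_{ij}\Vert\le B$ for a constant $B$;
\item $N^{-1}\sum_{ij}x_{ij}x_{ij}\T$ has a positive definite limit.
\end{enumerate}
There are constants $K$ and $N_0$ such that, for all $N\ge N_0$ and $0<\epsilon\le1$, with probability at least
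$$
1-\frac{KM}{N\epsilon^2}
$$
the likelihood \eqref{eq:lall} has a maximizer and every maximizer satisfies $\Vert\hat\gamma-\gamma_0\Vert\le\epsilon$. In particular $\hat\gamma\to\gamma_0$ in probability, with error $O_p\{(M/N)^{1/2}\}$.
\end{theorem}

The proof is in \S\ref{sect:proof1} of the Supplementary Material below. The original statement has a third condition, that no $v\ne0$ satisfies $v\T w_{ij}\ge0$ throughout $\obset$. Our proof shows that this event has probability tending to one. Consistency therefore holds with or without conditioning on it.

\subsection{Variance components}

Let $R_2$ be the number of rows, and $C_2$ the number of columns, with at least two observations. The condition $M/N\to0$ stops any column from dominating the all likelihood. It does not protect the row likelihood, where a long row may count for little more than a short one. A few column effects can then control the fit through rows that hold a negligible share of the data.

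\begin{proposition}\label{prop:counter}
Fix an integer $k\ge1$. Take $p=1$, $x_{ij}=1$, $\beta=0$, $\ssa=4$ and $\ssb=1$, so that $t_0=2$. Let $\obset$ consist of one complete $n\times n$ block and $k$ complete $q\times2$ blocks, where $q=\lceil n^{3/2}\rceil$ and no two blocks share a row or column. As $n\to\infty$, the assumptions of Theorem~\ref{thm:all} hold and $R_2/M\to k$. However, no sequence $\hat t$ that solves the row likelihood equation with probability tending to one is consistent for $t_0$.
\end{proposition}

The proof is in \S\ref{sect:proof3}. The separation condition here says only that the responses are not all equal, which has probability tending to one. Thus Theorem 2 of \cite{bellio:2025} does not hold as stated. The next theorem restores its conclusion.

\begin{theorem}\label{thm:row}
In the setting of Theorem~\ref{thm:all}, suppose that $\ssa>0$ and $R_2/M\to\infty$. Then for every $\epsilon\in(0,t_0)$, with probability tending to one, $\Lrow$ has a local maximum in $(t_0-\epsilon,t_0+\epsilon)$. Hence the root of the row likelihood equation nearest to $t_0$ is consistent. The same holds for the column likelihood if $\ssb>0$ and $C_2/M\to\infty$.
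\end{theorem}

The proof is in \S\ref{sect:proof2}. Like \cite{jiang:2013}, we show that a wrong parameter value is unlikely by examining a convenient subset of the data, here two responses per row. His inequality is for the joint distribution of the data, which $\prod_iP_i$ is not when rows share column effects. We bridge that gap with the generalized H\"older inequality of \cite{finner:1992}. A convexity argument then handles $\hat\gamma$ using only finitely many parameter values.

When both parts of Theorem~\ref{thm:row} apply, all the original parameters are estimated consistently, because \eqref{eq:reparam} has the inverse
$$
\ssa=\frac{\tau_A^2(1+\tau_B^2)}{1-\tau_A^2\tau_B^2},\qquad
\ssb=\frac{\tau_B^2(1+\tau_A^2)}{1-\tau_A^2\tau_B^2},\qquad
\beta=\gamma(1+\ssa+\ssb)^{1/2},
$$
which is continuous at the true value, where $\tau_A^2\tau_B^2<1$.

\section{Discussion}

Proposition~\ref{prop:counter} shows that the condition $R_2/M\to\infty$ cannot be replaced by any fixed lower bound on that ratio. When $R_2$ is of order $N$, the condition is just the original $M/N\to0$. Suppose instead that $R=N^\rho$ and $C=N^\kappa$ for $\rho,\kappa\in(0,1)$, with all row and column sizes comparable to their averages. Then the row and column conditions together amount to $\min(\rho,\kappa)>1/2$. This includes the exponents $(0.56,0.56)$ and $(0.88,0.53)$ simulated by \cite{bellio:2025}.

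We do not claim that the condition is necessary for every pattern. Theorem~\ref{thm:row} says nothing about complete tables, where $R_2\le M$. It also offers no reassurance about the column variance in their Stitch Fix example, where the largest column has far more observations than there are columns. Like the original statement, it concerns a root and not necessarily the global maximizer. Theorem~\ref{thm:all} has none of these limitations.

We end with some related work. \cite{ekvall:2020} develop the subset argument for full maximum likelihood in multivariate mixed models. \cite{gavinsky:2015} prove Chernoff bounds whose exponent is divided by the number of terms that one independent variable can affect, as happens in our Lemma~\ref{lem:tail}. \cite{pelekis:2015} derive concentration bounds from H\"older inequalities of Finner's type. \cite{wang:2026} prove consistency of a different two-stage composite likelihood for dense probit networks. They too identify the variance components through the monotonicity of bivariate normal probabilities in the correlation.

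\section*{Supplementary Material}

The section below contains the proofs of all the results in \S\ref{sect:ARC}. The proof of the main theorem is \S\ref{sect:proof1}, and it uses nothing from the later subsections.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:all}}\label{sect:proof1}

The gradient of $\log\Lall$ is $U(\gamma)=\sum_{ij}m(w_{ij}\T\gamma)w_{ij}$, where $m=\varphi/\Phi$ has derivative
$$
m'(s)=-\frac{\varphi(s)\{s\Phi(s)+\varphi(s)\}}{\Phi(s)^2}
=-\frac{\varphi(s)}{\Phi(s)^2}\int_{-\infty}^s\Phi(u)\rd u<0 .
$$
Choose $c_1,c_2>0$ with $m(s)\le c_1$ and $m'(s)\le-c_2$ for $|s|\le B(\Vert\gamma_0\Vert+1)$. Since $w_{ij}=\pm x_{ij}$, condition 2 gives $\lambda>0$ and $N_0$ such that $\sum_{ij}(v\T w_{ij})^2\ge\lambda N$ for all unit vectors $v$ and all $N\ge N_0$. For any unit vector $v$ and any $r\ge\epsilon$, keeping only the part of the integral over $[0,\epsilon]$ gives
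\begin{equation}\label{eq:ray}
\begin{split}
v\T U(\gamma_0+rv)
&=v\T U(\gamma_0)+\int_0^r\sum_{ij}m'\{w_{ij}\T(\gamma_0+sv)\}(v\T w_{ij})^2\rd s\\
&\le\Vert U(\gamma_0)\Vert-c_2\lambda N\epsilon .
\end{split}
\end{equation}

Each term of $U(\gamma_0)$ has norm at most $c_1B$. With $\eta=x_{ij}\T\gamma_0$, its mean is
$\{\Phi(\eta)m(\eta)-\Phi(-\eta)m(-\eta)\}x_{ij}=\{\varphi(\eta)-\varphi(-\eta)\}x_{ij}=0$.
Two terms are independent unless their cells share a row or column, and at most $2MN$ ordered pairs of cells do so. Therefore
\begin{equation}\label{eq:moment}
\E\Vert U(\gamma_0)\Vert^2\le2MNc_1^2B^2 .
\end{equation}

By \eqref{eq:moment} and Markov's inequality, the bound in \eqref{eq:ray} is negative with probability at least $1-KM/(N\epsilon^2)$, where $K=2\{c_1B/(c_2\lambda)\}^2$. On that event, $\Lall$ strictly decreases along every ray from $\gamma_0$, from distance $\epsilon$ onwards. Its maximum over the closed ball $\Vert\gamma-\gamma_0\Vert\le\epsilon$ is then its global maximum, and no point outside the ball attains it. \qed

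\medskip
The responses are not separated on this event, because a unit vector $v$ with every $v\T w_{ij}\ge0$ would make the left side of \eqref{eq:ray} nonnegative.

\subsection{Proof of Theorem~\ref{thm:row}}\label{sect:proof2}

By symmetry it is enough to treat the rows. Define
$$
\ell(\gamma,t)=\sum_i\log\frac{P_i(Y_i;\gamma,t)}{P_i(Y_i;\gamma_0,t_0)},\qquad
d_i(\gamma,t)=\frac12\sum_y|P_i(y;\gamma,t)-P_i(y;\gamma_0,t_0)| .
$$
Thus $d_i$ is a total variation distance, and $\ell(\hat\gamma,t)$ differs from $\log\Lrow(t)$ by a term free of $t$.

\begin{lemma}\label{lem:tail}
For any nonrandom $\gamma$, $t>0$ and $z>0$,
$$
\pr\Bigl\{\ell(\gamma,t)>z-\sum_id_i(\gamma,t)^2\Bigr\}\le e^{-z/(2M)}.
$$
\end{lemma}

\begin{proof}
For nonnegative functions $f_i$,
\begin{equation}\label{eq:finner}
\E\prod_if_i(Y_i)^{1/M}\le\prod_i\{\E f_i(Y_i)\}^{1/M}.
\end{equation}
To prove this case of Finner's inequality, integrate out the independent variables $a_i$, $b_j$ and $\varepsilon_{ij}$ one at a time. Each occurs in at most $M$ factors. H\"older's inequality therefore bounds the integral by the same product with each of those $f_i$ replaced by its average over the variable. No factor acquires a new variable, so the step can be repeated until none remain.

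Write $P$ and $P_0$ for the two distributions of row $i$ and take $f_i=(P/P_0)^{1/2}$, which has mean $A_i=\sum_y(PP_0)^{1/2}$. By the Cauchy--Schwarz inequality, as in \cite{lecam:1973},
$$
4d_i^2\le\sum_y(P^{1/2}-P_0^{1/2})^2\sum_y(P^{1/2}+P_0^{1/2})^2=4(1-A_i^2).
$$
Hence $A_i\le\exp(-d_i^2/2)$, and \eqref{eq:finner} gives $\E\exp\{(\ell+\sum_id_i^2)/(2M)\}\le1$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $K_1=(1+2t_0)B^2/2$. For $0<t\le2t_0$, the function $F(h,t)=\ell(\gamma_0+h,t)+K_1N\Vert h\Vert^2$ is convex in $h\in\Real^p$.
\end{lemma}

\begin{proof}
Put $\mu=X_i\gamma$ and let $O$ be the orthant indicated by $Y_i$. Up to a term free of $\gamma$,
$$
\log P_i(Y_i;\gamma,t)=-\tfrac12\mu\T\Sigma_t^{-1}\mu
+\log\int_O\exp\bigl(\mu\T\Sigma_t^{-1}u-\tfrac12u\T\Sigma_t^{-1}u\bigr)\rd u .
$$
The last term is convex in $\mu$ by H\"older's inequality. The eigenvalues of $\Sigma_t^{-1}$ are at most $1+t$, so the Hessian of the first term with respect to $\gamma$ has eigenvalues at least $-(1+t)B^2\nid\ge-2K_1\nid$. Summing over $i$ gives the result.
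\end{proof}

We can now prove the theorem. Let $t_\pm=t_0\pm\epsilon$. Under \eqref{eq:row}, two responses in one row, with values $\eta_1$ and $\eta_2$ of $x_{ij}\T\gamma$, both equal one with probability
$$
G(\eta_1,\eta_2,t)=\Phi_2\{\eta_1,\eta_2;t/(1+t)\},
$$
where $\Phi_2$ is the standard bivariate normal distribution function with the indicated correlation. The derivative of $\Phi_2$ with respect to the correlation is the bivariate normal density \citep{plackett:1954}, so $\partial G/\partial t>0$. It follows that $|G(\eta_1,\eta_2,t_\pm)-G(\eta_1,\eta_2,t_0)|$ is bounded away from zero on the compact set $|\eta_1|,|\eta_2|\le B\Vert\gamma_0\Vert$. Also $G$ is Lipschitz in $(\eta_1,\eta_2)$. Hence there are $c>0$ and a neighbourhood of $\gamma_0$, neither depending on $N$, on which $d_i(\gamma,t_\pm)^2\ge c$ for every row with $\nid\ge2$.

Put $z=(MR_2)^{1/2}$, so that $z/M\to\infty$ and $z/R_2\to0$. Let $Q$ be the cube $[-r,r]^p$, where $r=(z/N)^{1/2}\to0$. For large $N$, Theorem~\ref{thm:all} puts $\hat h=\hat\gamma-\gamma_0$ in $Q$ except with probability at most $KM/z\to0$. Apply Lemma~\ref{lem:tail} at $\gamma_0+h$ for each of the $2^p$ vertices $h$ of $Q$, where $N\Vert h\Vert^2=pz$, and for each $t\in\{t_-,t_0,t_+\}$. For large $N$, except with probability at most $3\times2^pe^{-z/(2M)}\to0$, every vertex satisfies
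\begin{equation}\label{eq:cube}
F(h,t_0)\le K_2z,\qquad F(h,t_\pm)\le K_2z-cR_2,
\end{equation}
where $K_2=1+pK_1$. By Lemma~\ref{lem:convex}, \eqref{eq:cube} then holds throughout $Q$. Since $F(0,t_0)=0$, convexity also gives $F(\hat h,t_0)\ge-F(-\hat h,t_0)\ge-K_2z$. Therefore, with probability tending to one,
$$
\log\Lrow(t_\pm)-\log\Lrow(t_0)=F(\hat h,t_\pm)-F(\hat h,t_0)\le2K_2z-cR_2<0 .
$$
The maximum of the smooth function $\Lrow$ over $[t_-,t_+]$ is then attained in the interior, at a root of the row likelihood equation. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sect:proof3}

Here $N=n^2+2kq$, $M=q$ and $R_2=n+kq$. Thus $M/N\to0$ and $R_2/M\to k$, and Theorem~\ref{thm:all} gives $\hat\gamma\to0$ in probability. Let $\hat t$ be any sequence tending to $2$ in probability. We evaluate the row score at $\hat t$.

First consider a row of length $n$ with $s$ ones. Up to a constant factor, $P_i=\int fg$, where
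$$
f(u)=\binom ns\Phi(u)^s\Phi(-u)^{n-s}\le1
$$
and $g$ is the $N\{\gamma(1+t)^{1/2},t\}$ density. For $|\gamma|\le1$ and $3/2\le t\le3$ we have $g\ge c_3\varphi$ and $|\partial\log g(u)/\partial t|\le c_4(1+u^2)$, with absolute constants $c_3,c_4>0$. The beta integral gives $\int f\varphi=1/(n+1)$, and so $\int fg\ge c_3/(n+1)$. Splitting $\int(1+u^2)fg$ at $|u|=\log n$, we get
$$
\Bigl|\frac{\partial\log P_i}{\partial t}\Bigr|
\le c_4(1+\log^2n)+\frac{c_4(n+1)}{c_3}\int_{|u|>\log n}(1+u^2)g(u)\rd u=O(\log^2n),
$$
uniformly in $s$ and in these $\gamma$ and $t$. The $n$ long rows therefore contribute $o_p(q)$ to the score.

Next consider a row of length two, and let $D_i$ indicate that its responses agree. At $\gamma=0$ they agree with probability $\alpha(t)=2G(0,0,t)$, and $\alpha'(t)>0$. By symmetry, $P_i$ is $\alpha/2$ if $D_i=1$ and $(1-\alpha)/2$ otherwise. The score of this row at $(\gamma,t)=(0,2)$ is thus $c_5\{D_i-\alpha(2)\}$, where $c_5=\alpha'(2)/[\alpha(2)\{1-\alpha(2)\}]>0$. There are only four response patterns, each with a continuous score. Moving to $(\hat\gamma,\hat t)$ therefore changes these scores by $o_p(1)$, uniformly in $i$.

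Number the columns of the $l$th narrow block $2l-1$ and $2l$. Given the column effects, the $D_i$ in that block are independent with mean $H(b_{2l-1},b_{2l})$, where
$$
H(u,v)=\E\{\Phi(a_1+u)\Phi(a_1+v)+\Phi(-a_1-u)\Phi(-a_1-v)\}.
$$
Chebyshev's inequality, applied conditionally, now gives
$$
\frac1q\,\frac{\partial\log\Lrow}{\partial t}(\hat t)
=c_5\sum_{l=1}^k\{H(b_{2l-1},b_{2l})-\alpha(2)\}+o_p(1).
$$
The distribution of the sum does not depend on $n$. The sum is positive with positive probability, because $H(u,v)\to1>\alpha(2)$ as $u,v\to\infty$. Hence the probability that $\hat t$ solves the row likelihood equation does not tend to one. \qed

\end{document}
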